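# The Nash Gap of the Lagrangian Method for Constrained Markov Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian method of Das, Paternain, Chamon and Eksin plays equilibria of unconstrained games in which the constraints are priced, and updates the prices by dual descent with step size $\eta$. Their main theorem asserts that, under a unilateral Slater condition, play is feasible and the realized policy sequence is an $O(\eta)$-Nash equilibrium. We show that the second assertion is false, and that no algorithm can recognize the games in which it holds. From any two-counter machine we compute a game with two agents, one state and seven constraints that satisfies all their assumptions. Start the method at zero, with epochs of length one and any $\eta\le 1/10$ outside a fixed countable set. Every priced game it meets has a unique equilibrium. Almost surely, the Nash gap is at most $50\eta$ if the machine runs forever and at least $1/4$ if it halts. Three constraints suffice if the game may depend on a rational $\eta$. For feasibility, we show that the Slater inequality need not be strict, and that missing it by $\varepsilon$ causes a violation of at most $\varepsilon$. This bound is attained. For every rational $\varepsilon\in(0,1/3)$, feasibility is undecidable among games that miss the condition by at most $\varepsilon$, even when a strictly feasible profile exists.

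## 1 Introduction

Picture an operator who must keep self-interested agents within shared limits on energy, bandwidth or risk. The operator posts a price for each limit, lets the agents play an equilibrium of the priced game, and raises the prices of the limits that were exceeded. With one agent, this is subgradient descent on a convex dual function. With two, prices can behave very differently.

As an example, take two vehicles that each pick one of three cells on a ring road. Each is paid for the free road ahead of it, and both are charged if they pick the same cell. However large the charge, the only equilibrium is uniform play, and they collide one third of the time (Lemma 1). No price rules out the charged event. Prices can therefore climb to any height with positive probability, even while they drift downward on average. We use such prices as the counters of a computer.

Das, Paternain, Chamon and Eksin [1] study the operator's procedure in constrained Markov games. They assume that every agent can strictly satisfy all constraints, whatever the others do. They conclude that play is almost surely feasible and forms an approximate nonstationary Nash equilibrium (NE). This paper asks how far these two conclusions can be pushed.

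### 1.1 Related Works

For one agent, Calvo-Fullana et al. [2] prove feasibility and near-optimality of dual descent under the ordinary Slater condition. For several agents, Altman and Shwartz [3] prove existence of constrained equilibria under a unilateral Slater condition, and Jordan and Kamgarpour [4] give weaker conditions for concave games. Strong duality can fail in constrained Markov potential games [5], and computing constrained correlated equilibria is PPAD-complete [6]. Those two results concern the equilibrium problem, whereas ours concern the long-run behavior of the method.

That price adjustment can cycle goes back to Scarf [7]; see also Saari [8]. Online gradient descent can encode polynomial-space computations [9], and replicator dynamics can simulate Turing machines [10].

The closest work is Gamarnik's. He proved that stability of random walks in an orthant is undecidable [11], and that their stationary probabilities cannot be computed exactly even when the walk is known to be stable [12]. The idea of a recurrent walk that keeps restarting a counter machine is his. In his setting, the transition rule can be chosen freely. Here, each step must come from an equilibrium of two agents who pay for it at unbounded prices, and one game must work for almost all step sizes.

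Our ring game generalizes rock-paper-scissors. Its dependence on parity echoes Balkenborg and Vermeulen [13], who showed that the stability of collision-free equilibria depends on the number of actions. Paying one agent to copy another is a standard device [14].

### 1.2 Our Contributions

We first refute the equilibrium claim of [1, Theorem 1]. Its proof compares the output only with deviations that are feasible in every epoch. The definition of NE in [1] also allows deviations that move resource use between epochs, and these can gain a constant as $\eta\to0$. Section 5 gives a small example.

Our main result is that the claim cannot be repaired by a checkable necessary and sufficient condition. Under all the assumptions of [1], it is undecidable whether the Nash gap is $O(\eta)$ or bounded below by a constant (Theorems 1 and 2). The equilibria involved are unique, so a better oracle cannot help.

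We then locate the limit of the feasibility claim (Theorem 3). It extends to the non-strict unilateral Slater condition, and becomes undecidable at any positive distance from that condition.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the coordinatewise positive part, $\mathbf 1$ for the all-ones vector, and $\mathbb I[\cdot]$ for an indicator.

## 2 Constrained Markov games

### 2.1 Game definition

A game $\mathcal G$ has finitely many states, agents and actions, a transition kernel, rewards $r_i(s,a)$, and $m$ cost functions $c_j(s,a)$ with thresholds $b_j$. A stationary policy of an agent assigns a mixed action to each state. A nonstationary policy is a sequence of stationary ones. Agents randomize independently.

### 2.2 Value functions and constraints

For a policy profile $\pi$ and an initial state, let
$$V_i(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}r_i(s^t,a^t),\qquad U_j(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}c_j(s^t,a^t).$$
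The profile is *feasible* if $U(\pi)\ge b$. We call $g=b-c$ the *load*, so feasibility means that the long-run average load is at most zero. Our constructions specify $g$ and take $b=0$.

### 2.3 Solution concept

The *Nash gap* of a feasible profile is
$$\operatorname{gap}(\pi)=\sup\big\{V_i(\tilde\pi_i,\pi_{-i})-V_i(\pi):\ (\tilde\pi_i,\pi_{-i})\text{ is feasible}\big\}.$$
The supremum is over agents, initial states and nonstationary deviations. The profile is a nonstationary $\epsilon$-NE in the sense of [1, Definition 1] exactly when its gap is at most $\epsilon$.

## 3 The Lagrangian Method

### 3.1 Algorithmic framework

For $\lambda\in\mathbb R^m_+$, the *Lagrangian game* $\mathcal G(\lambda)$ is the unconstrained game in which agent $i$ maximizes $V_i+\lambda^\top(U-b)$. With one state, this is the normal-form game with payoffs $r_i-\lambda^\top g$.

**Assumption 1.** An oracle returns a stationary NE of each Lagrangian game.

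In epoch $k$, the agents play the oracle's answer $\pi^k$ for $\mathcal G(\lambda_k)$ for $T_0$ steps. With $g_k$ the average realized load in that epoch, the update is
$$\lambda_{k+1}=[\lambda_k+\eta g_k]_+ .\tag{1}$$
As in [1], the *output* is the realized sequence $(\pi^k)$, read as a nonstationary policy profile.

### 3.2 Main results and implications

The remaining assumptions of [1] are as follows.

**Assumption 2 (unilateral Slater condition).** For every stationary $\pi$ and every agent $i$, some stationary $\tilde\pi_i$ has $U(\tilde\pi_i,\pi_{-i})>b$.

**Assumption 3 (bounds).** $|r_i|\le R$ and $|g_j|\le B$.

**Assumption 4 (unbiased rollouts).** Under any stationary profile and from any state, the average rewards and costs in an epoch have expectations $V_i$ and $U_j$.

Assumption 4 is automatic with one state. Theorem 1 of [1] asserts that, under Assumptions 1–4, the trajectory is almost surely feasible and the output is an $(\eta B^2/2)$-NE.

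A *two-counter machine* has two counters in $\mathbb N_0$ and finitely many labels, including a start label and a different halting label. At a non-halting label it observes which counters are zero. Accordingly, it adds $-1$, $0$ or $1$ to each counter, never decrementing a zero, and jumps to a label. Whether a given machine halts from zero counters is undecidable [15].

Call $\eta$ *admissible* if $0<\eta\le1/10$ and no integer multiple of $\eta$ lies in $\mathbb Z+\frac12$. Within this interval, only rationals with even reduced denominator are excluded.

**Theorem 1.** *From a two-counter machine $\mathcal M$ one can compute a game with rational data, two agents, one state and seven constraints, satisfying Assumptions 2–4 with $R=100$ and $B=17$, that has the following property. Let $\lambda_0=0$ and $T_0=1$, and let $\eta$ be any admissible step size. Then every Lagrangian game visited has exactly one NE, and the multipliers are tight. Almost surely, the trajectory and the output are feasible, and:*

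*(a) if $\mathcal M$ does not halt, the output has gap at most $50\eta$;*

*(b) if $\mathcal M$ halts, the output has gap at least $1/4$.*

**Theorem 2.** *Given $\mathcal M$ and any rational $\eta\in(0,1/10]$, one can compute a game with three constraints that has all the other properties in Theorem 1 for this $\eta$.*

For $\eta\le10^{-3}$ we have $50\eta<\eta B^2/2<1/4$. Since the non-halting machines are not recursively enumerable, we obtain the following.

**Corollary 1.** *Fix a rational $\eta\in(0,10^{-3}]$, $\lambda_0=0$ and $T_0=1$. Consider rational games with two agents, one state and three constraints that satisfy Assumptions 2–4 with $R=100$ and $B=17$. Those in which the output is almost surely an $(\eta B^2/2)$-NE for every oracle do not form a recursively enumerable set.*

Thus any sound system of machine-checkable certificates for the conclusion of [1] misses some games in which it is true. Constrained equilibria exist in all these games [3], so the difficulty comes from the dynamics.

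For feasibility, define the *Slater deficit*
$$\delta(\mathcal G)=\max_i\ \sup_{\pi}\ \inf_{\tilde\pi_i}\ \big\|[\,b-U(\tilde\pi_i,\pi_{-i})\,]_+\big\|,$$
where the policies are stationary. It vanishes under Assumption 2, and also when the inequality there is non-strict.

**Theorem 3.** *(a) Under Assumptions 1, 3 and 4, for every oracle, $\lambda_0$ and $\eta>0$, almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}c_j(s^t,a^t)\ \ge\ b_j-\delta(\mathcal G)\qquad\text{for all }j.$$

*(b) From $\mathcal M$ and a rational $\varepsilon\in(0,1/3)$ one can compute a rational game with two agents, one state and eight constraints that has a strictly feasible pure profile and deficit at most $\varepsilon$. For $\lambda_0=0$, $T_0=1$, every admissible $\eta$ and every oracle, the following holds almost surely. If $\mathcal M$ does not halt, the trajectory is feasible. If it halts, one constraint is violated by exactly $\varepsilon$ on average.*

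**Remark 1.** The undecidability is not special to $T_0=1$. Take $T_0$ states visited in a fixed cycle. Play our game in one of them, with rewards and loads multiplied by $T_0$, and put zero rewards and loads in the others. Every epoch contains the active state once. Hence Assumption 4 holds, and the multipliers and the gap bounds are unchanged. The constants $R$ and $B$ are multiplied by $T_0$.

## 4 Analysis of the Lagrangian Method

Some multipliers will be bounded *registers* that store a finite control. Two others will be *counters* that perform a random walk with downward drift. The control cannot steer this walk, because the agents would ignore it at high prices. Instead, it checks whether the walk happens to follow the run of $\mathcal M$, and starts over when it does not.

### 4.1 A programmable game

For odd $L\ge3$ and $a,a'\in\mathbb Z_L$, let $H(a,a')=(a'-a)\bmod L\in\{0,\dots,L-1\}$.

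**Lemma 1 (ring game).** *Let $p\in\mathbb R_+^L$. Two agents choose $\alpha,\alpha'\in\mathbb Z_L$ and receive*
$$H(\alpha,\alpha')-p_\alpha\,\mathbb I[\alpha=\alpha'],\qquad H(\alpha',\alpha)-p_{\alpha'}\,\mathbb I[\alpha=\alpha'].$$
*This game has exactly one NE. Both agents use the same distribution, which has full support and is invariant under every rotation that preserves $p$.*

*Proof.* Let $(\sigma,\sigma')$ be an NE, and let $f_a$ be the payoff of action $a$ against $\sigma'$. Moving from $a$ to $a+1$ lowers $H(a,a')$ by $1$, except that it raises it by $L-1$ when $a'=a$. Hence
$$f_{a+1}-f_a=-1+(L+p_a)\sigma'_a-p_{a+1}\sigma'_{a+1}.$$
If $\sigma'_a=0$, this is negative, so $\sigma_{a+1}=0$. By symmetry, $\sigma'_{a+2}=0$. Since $L$ is odd, repeating the argument gives $\sigma'=0$, which is impossible. So both distributions have full support, and both solve
$$(L+p_a)\sigma_a=1+p_{a+1}\sigma_{a+1}\qquad(a\in\mathbb Z_L).$$
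The difference $D$ of two solutions satisfies $(L+p_a)|D_a|=p_{a+1}|D_{a+1}|$. Summing over $a$ gives $D=0$. Existence follows from Nash's theorem, and invariance follows from uniqueness. ∎

A *program* consists of:

- a finite set $Z\subset[0,4]^d$ of *readings*, with $\|u\|^2\le20$ for $u\in Z$;
- a threshold $\theta\in(0,1]$;
- a table $F:Z\times\{0,1\}^2\times\{\pm1\}^2\to[-1,1]^d$.

It defines a one-state game with $d+2$ constraints. Agent 1 chooses
$$(u,w,\alpha,e)\in Z\times\{0,1\}^2\times\mathbb Z_9\times\{0,1\},$$
and agent 2 chooses $(u',w',\alpha',e')$ from the same set.

The ring actions determine a pair of *signs* $\xi$. If $\alpha\ne\alpha'$, then $\xi=\xi^-:=(-1,-1)$. If $\alpha=\alpha'=a$, then $\xi=\xi^a$, which is $(1,-1)$, $(-1,1)$ or $(1,1)$ according as $a\equiv0,1,2\pmod 3$. The loads on the $d$ registers and the two counters are
$$g^{\rm reg}=u'-u+F(u',w',\xi)-6(e+e')\mathbf 1,\qquad g^{\rm ctr}_j=\xi_j+\tfrac12w_j(1+w'_j).$$
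The rewards are
$$r_1=-\tfrac12\|u\|^2+\tfrac\theta2\sum_{j=1}^2 w_j(1+w'_j)+H(\alpha,\alpha')-12\,\mathbb I[\alpha=\alpha']-40e,$$
$$r_2=-40\,\mathbb I[(u',w')\ne(u,w)]+H(\alpha',\alpha)-12\,\mathbb I[\alpha=\alpha']-40e'.$$
Register loads lie in $[-17,5]$, counter loads lie in $[-1,2]$, and $|r_i|\le100$.

Write $\lambda=(\mu,\rho)\in\mathbb R_+^d\times\mathbb R_+^2$. Call $\lambda$ *regular* if $\|\mu\|_1\le6$, the point $\mu$ has a unique nearest point in $Z$, and $\rho_1,\rho_2\ne\theta$.

**Lemma 2.** *The game satisfies Assumption 2. At a regular multiplier, the Lagrangian game has exactly one NE. In it, $u'=u$ is the point of $Z$ nearest to $\mu$, we have $w'_j=w_j=\mathbb I[\rho_j<\theta]$, and the realized load is*
$$\big(F(u,w,\xi),\ \xi+w\big).$$
*All four values of $\xi$ have positive probability, and $\mathbb P(\xi\ne\xi^-)\le1/3$.*

*Proof.* Let agent 1 play $e=1$, $w=0$ and a uniform $\alpha$, or let agent 2 play $e'=1$, $w'=0$ and a uniform $\alpha'$. In either case each register load is at most $-1$. The collision probability is $1/9$, so each expected counter load is at most $-\frac79+\frac12<0$. This proves Assumption 2.

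Now fix a regular multiplier and eliminate strictly dominated actions.

1. Setting $e=1$ or $e'=1$ gains $6\|\mu\|_1\le36$ and costs $40$. Hence $e=e'=0$.
2. Agent 1's payoff depends on $u$ only through $\mu^\top u-\frac12\|u\|^2$. It depends on $w_j$ only through $\frac12(\theta-\rho_j)w_j(1+w_j')$. This determines $u$ and $w$ as stated.
3. By changing $(u',w')$, agent 2 alters $\mu^\top u'$ by at most $24$ and $\mu^\top F$ by at most $12$. The price of the counter loads changes by at most $1$, since $w_j=1$ only if $\rho_j<1$. The total is below $40$, so $(u',w')=(u,w)$.

Up to additive constants, what remains is the ring game with $L=9$ and
$$p_a=12+\mu^\top\big(F(u,w,\xi^a)-F(u,w,\xi^-)\big)+\rho^\top(\xi^a-\xi^-)\ \ge\ 0.$$
These penalties have period three. By Lemma 1, the equilibrium is unique, has full support, and gives each cell probability at most $1/3$. The collision probability is therefore at most $1/3$. ∎

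### 4.2 Proof of tightness

From here through Section 4.4, $\lambda_0=0$, $T_0=1$ and $\theta\notin\eta\mathbb Z$. Let $\underline\rho\ge0$ be the largest multiple of $\eta$ below $\theta$. Define the *heights* $n_j=(\rho_j-\underline\rho)/\eta$. While the multipliers are regular, Lemma 2 gives
$$w_j=\mathbb I[n_j\le0],\qquad n_j\ \longmapsto\ n_j+\xi_j+w_j.\tag{2}$$
A positive height moves by $\pm1$, and any other height moves by $0$ or $2$. So the projection in (1) never acts on a counter, and a height that reaches $\mathbb N_0$ stays there.

**Lemma 3.** *Suppose all multipliers visited are regular. Then they are tight. Almost surely, $\lambda_k/k\to0$, both heights are at most $2$ simultaneously infinitely often, and*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}[n_{j,k}]_+\le3\qquad(j=1,2).$$

*Proof.* Given the past, a collision has probability at most $1/3$. On an enlarged probability space we can therefore define independent signs $\omega_k$, with $\mathbb P(\omega_k=1)=1/3$, such that $\xi_{j,k}\le\omega_k$ for both $j$.

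Let $Y_0=0$ and $Y_{k+1}=[Y_k+\omega_k]_+$. Induction using (2) gives $n_{j,k}\le Y_k+2$. The chain $Y$ is positive recurrent, with stationary law $2^{-y-1}$ on $y\in\mathbb N_0$, whose mean is $1$. Its laws are tight, it returns to zero infinitely often, and its time average tends to $1$. In particular, $Y_k/k\to0$. The registers are bounded by regularity, so all claims follow. ∎

### 4.3 Simulating the machine

We define a finite automaton that reads $(w,\xi)$ at each step. Its states are *wait*, *idle*, the labels of $\mathcal M$, and pairs $(\ell,\zeta)$ of a label and a sign vector.

A counter value $i$ is represented by the height $2i$. Each machine step takes two steps of the walk. By (2), the following two consecutive signs change the represented value by $\Delta_j$.

| | $\Delta_j=1$ | $\Delta_j=0$ | $\Delta_j=-1$ |
|---|---|---|---|
| $w_j=0$ (counter positive) | $+,+$ | $-,+$ | $-,-$ |
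| $w_j=1$ (counter zero) | $-,+$ | $-,-$ | does not occur |

The automaton starts in *wait* and follows these rules.

1. From *wait*, move to *idle* if $w=(0,0)$. Otherwise stay.
2. From *idle*, move to the start label if $w=(1,1)$ and $\xi=\xi^-$. Otherwise stay.
3. At a non-halting label, treat $w$ as the zero pattern, and look up the machine's increments $\Delta$ and next label $\ell$. The table gives first signs $\zeta^1$ and second signs $\zeta^2$. Move to $(\ell,\zeta^2)$ if $\xi=\zeta^1$, and to *idle* otherwise.
4. From $(\ell,\zeta)$, move to $\ell$ if $\xi=\zeta$, and to *idle* otherwise.

Say that a program *implements* the automaton at step size $\eta$ if three conditions hold on every run. All multipliers are regular, and the projection in (1) is never active. The registers take values in a fixed finite set. After a fixed number of initial steps, the reading encodes a state that starts in *wait* and obeys rules 1–4 until it reaches the halting label.

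**Lemma 4.** *Suppose the program implements the automaton. Almost surely, the automaton leaves* wait*, and both heights are nonnegative from then on. If $\mathcal M$ does not halt, the halting label is never reached. If $\mathcal M$ halts, it is reached almost surely.*

*Proof.* When rule 1 fires, both heights are positive, so they remain nonnegative forever. Consequently rule 2 fires only at heights $(0,0)$, and it leaves them at $(0,0)$.

By the table and induction, whenever the automaton is at a label $\ell$, the heights have the form $(2i_1,2i_2)$, where $(\ell,i_1,i_2)$ is a configuration in the run of $\mathcal M$. This proves the claim for non-halting machines.

The multipliers form a Markov chain. By Lemma 3, it visits a finite set infinitely often. Every finite sequence of signs has positive probability by Lemma 2. It therefore suffices to show that the desired event can be forced from every reachable state by some finite sequence of signs.

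Repeating $(1,1)$ leads out of *wait*. From a non-halting label or a pair, one wrong sign leads to *idle*. From *idle*, repeating $\xi^-$ leads to the start label at heights $(0,0)$. If $\mathcal M$ halts, the signs prescribed by its run then lead to the halting label. ∎

### 4.4 Optimality and its failure

The next bound identifies the term missing from [1]: the fluctuation of the multipliers about a fixed vector.

**Lemma 5.** *In a one-state game, let $\pi^k$ be an NE of $\mathcal G(\lambda_k)$ with expected load $\bar g_k$. Suppose $\frac1K\sum_{k<K}\bar g_k\to0$. Let $W_j=\max g_j-\min g_j$. Then $(\pi^k)$ is feasible, and for every $\nu\in\mathbb R_+^m$ its gap is at most*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\sum_jW_j\,|\lambda_{j,k}-\nu_j|.$$

*Proof.* Feasibility is immediate. Consider a feasible deviation, with expected loads $\tilde g_k$. Since $\pi^k$ is an equilibrium, the deviator's gain in expected reward at step $k$ is at most
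$$\lambda_k^\top(\tilde g_k-\bar g_k)=(\lambda_k-\nu)^\top(\tilde g_k-\bar g_k)+\nu^\top\tilde g_k-\nu^\top\bar g_k.$$
The time average of the second term has nonpositive upper limit, by feasibility of the deviation. That of the third tends to zero. Finally, use $\liminf a_K-\liminf b_K\le\limsup(a_K-b_K)$ for bounded sequences. ∎

If a program implements the automaton, then $\eta\sum_{k<K}g_k=\lambda_K=o(K)$ almost surely. The differences $g_k-\bar g_k$ are bounded martingale differences, so their average also tends to zero. Thus, almost surely, the trajectory is feasible and the hypothesis of Lemma 5 holds.

**Proof of Theorem 1.** The control must work without knowing $\eta$, so we store it as the direction of a vector.

*The program.* Rename the halting label *up*, and add a state *down*. Give the states $q$ distinct rational unit vectors $v_q\in\mathbb R_+^2$. There are five registers $\mu=(x_1,x_2,y,z)$: two starters $x_1,x_2$, a memory $y\in\mathbb R^2$, and a clock $z$. Put $\theta=1/2$ and
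$$Z=\Big(\{(0,0,v_{\rm wait}),\,(1,1,v_{\rm wait})\}\cup\{(0,1,v_q):q\text{ a state}\}\Big)\times\{0,1,2,3,4\}.$$
The table is as follows.

| Reading | $F$ |
|---|---|
| $(0,0,v_{\rm wait},i)$ | $(1,\,1,\,0,\,0)$ |
| $(1,1,v_{\rm wait},i)$ | $(-1,\,0,\,v_{\rm wait},\,0)$ |
| $(0,1,v_q,i)$ | $(0,\,0,\,v_{q'}-v_q,\,f)$ |

If $q$ is neither *up* nor *down*, then $q'$ is its successor on input $(w,\xi)$, and $f=0$. If $q$ is *up* or *down*, then $q'$ is *down* when $i=4$, is *up* when $i=0$, and equals $q$ otherwise. In this case $f=1$ if $q'$ is *up*, and $f=-1$ if it is *down*.

*It implements the automaton.* Fix an admissible $\eta$, and let $x^-<\frac12<x^+$ be consecutive multiples of $\eta$.

Initially $y=0$ is equidistant from all the $v_q$, so the starters decide the reading. They rise together to $(x^+,x^+)$. One further step gives $(x_1,x_2)=(x^-,x^+)$ and $y=\eta v_{\rm wait}$. The starters never move again.

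When $y=\eta v_q$, the unique nearest unit vector to $y$ is $v_q$, and the nearest starter pattern is $(0,1)$. So the reading encodes $q$, and the update gives $y=\eta v_{q'}$.

The clock stays at zero until *up* is reached. It then moves in steps of $\eta$, and eventually sweeps back and forth between $z^-$ and $z^+$. Here $z^-$ is the last multiple of $\eta$ below $1/2$, and $z^+$ is the first above $7/2$. Admissibility excludes ties in the clock reading. Throughout,
$$\|\mu\|_1\le1.2+\sqrt2\,\eta+3.6<6,$$
and no register becomes negative. So the program implements the automaton. Lemmas 2 and 3 and the paragraph before this proof give uniqueness, tightness and feasibility.

*Case (a).* Apply Lemma 5 with $\nu$ equal to $(x^-,x^+)$ on the starters, zero on the memory and the clock, and $\underline\rho$ on each counter. The starters and the clock contribute nothing. The memory contributes at most $22\sqrt2\,\eta$. By Lemmas 3 and 4, each counter contributes at most $3\cdot3\eta$. The total is below $50\eta$.

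*Case (b).* By Lemma 4, the clock almost surely becomes periodic, with period
$$2(z^+-z^-)/\eta\le 6/\eta+4.$$
In each period, each of the clock readings $1$ and $3$ occurs at least $M=2\lfloor1/\eta\rfloor$ times.

Let agent 1 replace $M$ readings of each kind by $2$ in every period, and change nothing else. Agent 2's policy sequence is fixed, and the load is linear in $u$. So the total load in each period is unchanged, and the deviation is feasible. Each pair of replacements raises agent 1's reward by $\frac12(1+9-4-4)=1$. The gap is therefore at least
$$\frac{2/\eta-2}{6/\eta+4}=\frac{1-\eta}{3+2\eta}\ \ge\ \frac14.\qquad∎$$

**Proof of Theorem 2.** When $\eta$ is known, one register can serve as both memory and clock. Put $d=1$, $\theta=\eta/2$ and $N=\lceil1/\eta\rceil$.

Assign the non-halting states distinct rational points of $[0,\frac1{4N})$, with *wait* at zero. Replace the halting label by the first point of the cycle
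$$\tfrac1{4N},\ \tfrac5{4N},\ \dots,\ \tfrac{12N-3}{4N},\ \tfrac{12N-1}{4N},\ \tfrac{12N-5}{4N},\ \dots,\ \tfrac3{4N},$$
which is then followed forever. Let $Z$ consist of all these points. Put $F(u,w,\xi)=(u^+-u)/\eta$, where $u^+$ is the successor of $u$.

Successive points differ by at most $1/N\le\eta$, so $|F|\le1$. The register always equals a point of $Z$. Hence the program implements the automaton.

If $\mathcal M$ does not halt, Lemma 5 with $\nu=0$ bounds the gap by $22\eta/4+18\eta<50\eta$.

If $\mathcal M$ halts, the readings almost surely end up running through the cycle. Its $6N$ points are evenly spaced, with mean $3/2$ and variance $(36N^2-1)/(48N^2)$. Let agent 1 instead choose $u$ uniformly from the two points $\frac32\pm\frac1{4N}$ of $Z$. This preserves the average load, and gains
$$\frac12\left(\frac{36N^2-1}{48N^2}-\frac1{16N^2}\right)\ge\frac13.\qquad∎$$

### 4.5 Feasibility and its failure

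**Proof of Theorem 3(a).** Write $\delta=\delta(\mathcal G)$. Given the history and $\pi^k$, Assumption 4 shows that $g_k$ has mean $\bar g_k=b-U(\pi^k)$. Comparing an agent's equilibrium payoff with the deviations in the definition of $\delta$ gives
$$\lambda_k^\top\bar g_k\le2R+\delta\|\lambda_k\|.$$
For $\lambda_k\ne0$, concavity of the square root gives
$$\|\lambda_{k+1}\|\le\|\lambda_k+\eta g_k\|\le\|\lambda_k\|+\frac{2\eta\,\lambda_k^\top g_k+\eta^2mB^2}{2\|\lambda_k\|}.$$
Fix an integer $\Lambda\ge1$, and put $C=2\eta R+\eta^2mB^2/2$. Whenever $\|\lambda_k\|\ge\Lambda$, the increment of the norm has conditional mean at most $\eta\delta+C/\Lambda$.

The increments are bounded. Their centered partial sums $S_k$ therefore satisfy $\max_{l\le k}|S_l|=o(k)$ almost surely. Sum the increments from the last epoch at which the norm was below $\Lambda$, or from epoch zero if there is none. This yields
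$$\|\lambda_k\|\le k(\eta\delta+C/\Lambda)+o(k).$$
Letting $\Lambda\to\infty$ gives $\limsup_k\|\lambda_k\|/k\le\eta\delta$.

Finally, (1) implies $\eta\sum_{l<k}g_{j,l}\le\lambda_{j,k}$. This proves the claim at the ends of epochs, and an incomplete epoch contributes only a bounded amount. ∎

**Proof of Theorem 3(b).** Extend the game of Theorem 1 by actions $\beta,\beta'\in\mathbb Z_3$ and an eighth load
$$g_8=\mathbb I[\beta=\beta']-\big(\tfrac13-\varepsilon\big).$$
With $H$ taken modulo three, add $H(\beta,\beta')$ to agent 1's reward. Add $H(\beta',\beta)$ to agent 2's reward if $u$ encodes *up* or *down*, and add $\mathbb I[\beta'=0]$ otherwise.

Any pure profile with $e=1$, $w=0$, $\alpha\ne\alpha'$ and $\beta\ne\beta'$ is strictly feasible. Either agent can combine the Slater action of Lemma 2 with a uniform choice on the new ring. This makes the first seven expected loads negative and the eighth equal to $\varepsilon$. Hence the deficit is at most $\varepsilon$.

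Steps 1–3 in the proof of Lemma 2 are unaffected. The remaining payoffs are sums of a function of $(\alpha,\alpha')$ and a function of $(\beta,\beta')$. In any NE, each pair of marginals is therefore an NE of its own summand. In particular, for every oracle, the first seven multipliers have the same law as before.

Until *up* is reached, the eighth multiplier stays at zero. Indeed, at price zero agent 2 chooses $\beta'=0$, agent 1 replies with $\beta=1$, and $g_8<0$. If $\mathcal M$ does not halt, this lasts forever, and the trajectory is almost surely feasible.

If $\mathcal M$ halts, then *up* is reached almost surely. From then on, the new summand is the ring game with a constant penalty. By Lemma 1, both agents play uniformly at every price. The average of $g_8$ thus tends to $\varepsilon$ almost surely. ∎

## 5 A Worked Example

The failure of the equilibrium claim can be checked by hand, without counters or randomness. Take two constraints and $Z=\{0,1\}\times\{0,\dots,4\}$. The agents choose $(u,e)$ and $(u',e')$ from $Z\times\{0,1\}$, with
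$$g=u'-u+F(u')-6(e+e')\mathbf 1,$$
$$r_1=-\tfrac12\|u\|^2-40e,\qquad r_2=-40\,\mathbb I[u'\ne u]-40e'.$$
The table is as follows.

| Reading | $(0,i)$, $i<4$ | $(0,4)$ | $(1,i)$, $i>0$ | $(1,0)$ |
|---|---|---|---|---|
| $F$ | $(0,1)$ | $(1,0)$ | $(0,-1)$ | $(-1,0)$ |

Assumptions 2–4 hold with $B=17$. Start at $\lambda_0=0$ with an admissible $\eta$. The elimination in Lemma 2 leaves a single pure profile, so the multipliers do not depend on $T_0$.

They eventually circle the rectangle $[x^-,x^+]\times[z^-,z^+]$, with a period of at most $6/\eta+6$ epochs. The deviation used for Theorem 1(b) gains at least $(1-\eta)/(3+3\eta)$.

For $\eta=1/10001$ and any epoch length, the gap thus exceeds $0.33$. The bound asserted in [1] is below $0.015$.

## 6 Conclusion

The two guarantees of the Lagrangian method have different limits. Feasibility holds up to the boundary of the unilateral Slater condition and is undecidable arbitrarily close beyond it. The equilibrium guarantee is undecidable under that condition itself, with two agents, one state, tight multipliers and unique equilibria along the run.

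The reductions use exact arithmetic, exact equilibria and the initial multiplier zero. They do not settle decidability under perturbations of the data, or with one or two constraints. They also leave room for other multiplier rules. In one-state games, Lemma 5 gives such a rule a sufficient target: drive the average load to zero while keeping the multipliers close, on average, to one vector.
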